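\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mGam}{\boldsymbol{\Gamma}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Compressive Diffusion Over Time-Varying Networks with an Average Load Additive in Filter Length and Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
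To average vectors of length $M$ over a network with mixing time $\tau$, full diffusion sends about $M\tau$ numbers per node. Compressive diffusion shortens the messages but needs more of them. We show that the product can be replaced by a sum. The network has $N$ nodes and symmetric combination weights. It may change in every round in an unknown way, independently of the data and of the nodes' random choices. The nodes know $N$, $\tau$ and the scale of the data, and neighbors may exchange labels before they transmit. Our strategy reaches relative root-mean-square accuracy $\epsilon$ in $O(\tau\log N\log(1/\epsilon))$ rounds, which is within a factor $\log N$ of the guarantee for full diffusion. It sends $\tilde O(M+\tau)\log(1/\epsilon)$ bits per node in expectation, including all control traffic. This holds for every $M$, with no overhead polynomial in $N$. For $M\ge\tau$ and bounded degrees, the load is optimal up to logarithmic factors. The load is an average over nodes and rounds, and we show that neither average can be dropped. We apply the result to distributed estimation, tracking and strongly convex optimization.
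\end{abstract}

\begin{IEEEkeywords}
Compressed diffusion, time-varying network, communication load, random walks.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{iffusion} strategies let a network estimate a parameter vector without a fusion center \cite{lopes}. Each node adapts to its own data and combines its estimate with those of its current neighbors. No routes are maintained, so the method keeps working when links fail or nodes move. The price is the communication load. If the parameter has $M$ entries and the combination step needs $\tau$ rounds to mix, each node sends about $M\tau$ numbers before it benefits from the whole network.

Sayin and Kozat \cite{sk13,sk14} proposed to diffuse one random projection of the estimate per round, or a single bit, from which the neighbors rebuild the estimate adaptively. Their aim was to keep the performance of full diffusion at a small fraction of its load. However, shorter messages need not reduce the total. On a ring, their scalar scheme still sends about $M\tau$ numbers per node to remove a disagreement (Remark 2.1). This raises a basic question. On a changing network, must the cost of the filter length and the cost of the topology multiply?

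Compressed gossip and diffusion have since been studied in depth \cite{choco,powergossip,actc,rostami,ascent}. Consider a fixed combination matrix with spectral gap $1/\chi$, so that $\tau=O(\chi\log N)$. In \cite{choco}, consensus costs $\tilde O(M\chi^2)$ numbers per node, and in \cite{ascent} this is reduced to $\tilde O(M\sqrt\chi)$. On a fixed graph, one can remove the factor depending on $\chi$ by aggregating along trees \cite{tyurin}. When the graph changes unpredictably, trees do not persist, and even the $\sqrt\chi$ acceleration is lost \cite{kovalev}.

The literature on dynamic networks offers other tools. Flooding and network coding can give every input to every node \cite{klo,haeupler,ahmadi}, but each node then receives $NM$ numbers. Estimation by propagating minima \cite{mosk} has a cost polynomial in $1/\epsilon$. In \cite{bramas}, aggregation with a single transmission per node is studied. Coalescing tokens \cite{token} save transmissions, but the last two tokens need order $N$ rounds to meet even on a complete graph. To our knowledge, no earlier method is guaranteed to combine the speed of diffusion with a load close to $M$ on general time-varying networks.

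In this paper, we give such a method. It keeps the idea of \cite{sk14} that nodes should diffuse projections, but the network learns the projection directions. A cheap random transport first rearranges the local vectors, without changing their sum, so that they lie near a common subspace of expected dimension $O(\log^2N)$. The nodes find this subspace by sampling and run scalar diffusion inside it. Each repetition halves the error bound.

Under the assumptions of Section II, the contributions are as follows.
\begin{enumerate}
\item Averaging takes $\tilde O(\tau)$ rounds and, at the same time, $\tilde O(M+\tau)$ expected bits per node on average (Theorem 1).
\item On networks of bounded degree, the term $M$ is necessary up to logarithms (Proposition 1).
\item At an average rate of one bit per node per round, all nodes follow the fused estimate with a delay of $\tilde O(M+\tau)$ rounds (Corollary 1).
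\item A smooth, strongly convex global cost with condition number $\kappa$ is minimized in $\tilde O(\tau\sqrt\kappa)$ rounds with an expected load of $\tilde O((M+\tau)\sqrt\kappa)$ bits per node (Corollary 2).
\end{enumerate}
These results are asymptotic, and our constants are large.

Several ingredients are borrowed. Random walks toward randomly chosen centers and delivery on request appear in \cite{ahmadi}. Our spreading rule is internal diffusion-limited aggregation \cite{idla}. The sampling argument is that of \cite{fkv,drvw}, and the sum-preserving quantized update is from \cite{frasca}. Data-dependent projections are used for gossip in a different way in \cite{powergossip}. The new step is the multilevel transport, together with the proof that it creates low rank within a few mixing times (Lemma 1).

Section II describes the network, and Section III gives the main theorem and the strategy. Section IV collects the global quantities. Sections V and VI analyze the convergence and the load. Section VII treats estimation, tracking and optimization, and Section VIII concludes.

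{\bf Notation:} Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean norm (the spectral norm for matrices), $\|\cdot\|_F$ for the Frobenius norm, and $\dist(\vx,\cE)$ for the distance from $\vx$ to a subspace $\cE$. Expectation is $E$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of logarithms of the parameters.

\section{Distributed Network}
There are $N\ge2$ nodes, labelled $1,\ldots,N$, and they know $N$. In round $t$ they form an undirected graph with a symmetric stochastic combination matrix $\mGam_t=[\gamma_{ij,t}]$. Here $\gamma_{ij,t}=0$ unless $i=j$ or the two nodes are linked. Node $i$ knows its current neighbors and its own row of $\mGam_t$. We assume the following.
\begin{itemize}
\item[A1.] The graphs and matrices are fixed in advance. They are not revealed to the nodes.
\item[A2.] For a known integer $\tau$ and every $t$,
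\begin{equation}\label{eq:mix}
\frac1{2N}\le[\mGam_t\mGam_{t+1}\cdots\mGam_{t+\tau-1}]_{ij}\le\frac2N\qquad\text{for all }i,j.
\end{equation}
\item[A3.] A round consists of an offer, a request and a delivery between neighbors. Offers and requests carry only labels and addresses, so data travel one hop per round.
\end{itemize}
We call $\tau$ consecutive rounds a \emph{window}. No single graph has to be connected, and no link has to persist. If $\|\mGam_t-\mathbf{1}\mathbf{1}^T/N\|\le1-1/\chi$ for all $t$, then A2 holds with $\tau=\lceil\chi\ln(2N)\rceil$.

The \emph{load} of a strategy is the total number of bits sent by all nodes, divided by $N$. Labels and addresses are included. A message sent to a whole neighborhood is counted once.

The basic task is the combination step. Node $i$ holds $\vx_i\in\mathbb{R}^M$, and every node wants $\bar\vx=\frac1N\sum_i\vx_i$. Under A2, full diffusion reaches relative accuracy $\epsilon$ in $O(\tau\log(1/\epsilon))$ rounds, sending $M$ numbers per node in each round.\\

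\noindent{\bf Remark 2.1:} With adaptation switched off, the scalar scheme of \cite{sk14} is
\[
\mathbf{a}_{j,t+1}=\mathbf{a}_{j,t}+\eta\,\mathbf{c}_{t}\mathbf{c}_{t}^T(\vw_{j,t}-\mathbf{a}_{j,t}),\qquad
\vw_{i,t+1}=\gamma_{ii}\vw_{i,t}+\sum_{j\ne i}\gamma_{ij}\mathbf{a}_{j,t+1},
\]
with independent $\mathbf{c}_t\sim\mathcal{N}(\mathbf{0},\sigma_c^2\eye)$. Mean-square stability of the first update requires $\theta=\eta\sigma_c^2<2/(M+2)$. Take a ring with $N\ge6$, self-weight $\gamma$ and equal neighbor weights. Start both variables in the spatial mode $\cos(2\pi i/N)$ with amplitude one, and put $c=\cos(2\pi/N)\ge1/2$. The mean amplitudes satisfy
\[
a_{t+1}=(1-\theta)a_t+\theta w_t,\qquad w_{t+1}=\gamma w_t+(1-\gamma)c\,a_{t+1}.
\]
By induction, $a_t\ge\rho^t$ and $w_t\ge c\rho^t$, where $\rho=1-\theta(1-c)$. Reducing $w_t$ to $1/4$ therefore takes $\Omega(MN^2)$ scalars per node. A fixed confidence parameter in the sense of \cite{sk14} only changes $\gamma$. For the Metropolis weights on this ring, $\tau=O(N^2\log N)$.

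\section{Compressive Diffusion with Learned Projections}

\noindent{\bf Theorem 1:} {\em Assume A1--A3. Let the inputs, which may be random, satisfy $\frac1N\sum_iE\|\vx_i\|^2\le R^2$ for a known $R>0$, and let $0<\epsilon\le1/2$. The strategy below stops after
\[
O\big(\tau\log N\,\log(1/\epsilon)\big)
\]
rounds. All nodes then hold the same vector $\hat\vw$, and $E\|\hat\vw-\bar\vx\|^2\le\epsilon^2R^2$. The expected load is
\begin{equation}\label{eq:load}
O\big((M+\tau)\log^2N\,\log(MN\tau)\,\log(1/\epsilon)\big)\ \text{bits}.
\end{equation}}

The strategy runs $J=\lceil\log_2(1/\epsilon)\rceil$ \emph{stages}, each with fresh private randomness. The nodes keep a common estimate $\hat\vw$, initially zero. Each node keeps a residual $\vx_i$, initially its input. A stage has a scale $S$, which is $NR$ in the first stage and is halved after each stage. Fix $A=2^{24}$, a value we have not optimized, and set
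\begin{equation}\label{eq:par}
\Lambda=\lceil\log_2N\rceil,\qquad h=\max\{0,\lfloor\log_2(N/A)\rfloor\},\qquad\omega=\frac{S}{A\Lambda N}.
\end{equation}
Let $\qq(\cdot)$ truncate each entry toward zero to a multiple of $\Delta=\omega/(A\tau\sqrt M)$. For vectors with at most $M$ entries,
\begin{equation}\label{eq:q}
\|\qq(\vb)\|\le\|\vb\|,\qquad\|\qq(\vb)-\vb\|\le\frac{\omega}{A\tau}.
\end{equation}
An object \emph{walks} if in round $t$ it moves from $i$ to $j$ with probability $\gamma_{ij,t}$, independently of all other moves. During a stage, node $i$ keeps an \emph{account} $\vy_i$, initially zero. The stage has four steps.\\

\noindent\emph{Step 1 (gathering, $h$ windows).} Every node is a \emph{collector} of level $0$, with \emph{pile} $\vx_i$. For $\ell=1,\ldots,h$, each node is a collector of level $\ell$ with probability $2^{-\ell}$, independently over nodes and levels. These collectors start with zero piles. One window is used for each $\ell=0,\ldots,h-1$ in turn, as follows.

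A level-$\ell$ collector with pile $\vb$ creates $n=\lfloor\|\vb\|/(2^\ell\omega)\rfloor$ \emph{packets} of level $\ell$. Each has its own label and the content $\qq(2^\ell\omega\,\vb/\|\vb\|)$. The \emph{remainder}, which is $\vb$ minus the sum of these contents, goes to the collector's account. Each packet walks until it is at a collector of level $\ell+1$, possibly its starting node. Its content is then added to that collector's pile. A packet that is not stopped within the window is a \emph{survivor}. It waits at its final node until Step 2.

At the end, the piles of level $h$ are added to their owners' accounts.\\

\noindent\emph{Step 2 (spreading, one window).} Each survivor of level $\ell$ is divided into $2^\ell$ numbered \emph{shards}, each carrying $2^{-\ell}$ times its content. The shards walk. The following rule is applied at the start and after each round, separately for each packet. At every node that has moving shards of the packet but no settled one, the moving shard with the lowest number \emph{settles} and moves no further. At the end of the window every shard, settled or not, is added to the account of the node where it is.\\

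\noindent\emph{Step 3 (choice of projection, one window).} Let $\vb_i=\qq(\vy_i)$. Node $i$ \emph{volunteers}, independently of the others, with probability
\begin{equation}\label{eq:vol}
p_i=\min\{1,\ A^2\Lambda^2\|\vb_i\|/S\}.
\end{equation}
The vectors $\vb_i$ of the volunteers are flooded. By the lower bound in \eqref{eq:mix}, they reach all nodes within the window. Every node orthonormalizes them in the order of the node labels. All nodes thus obtain the same matrix $\mC$, whose columns are an orthonormal basis of their span. It may have no columns.\\

\noindent\emph{Step 4 (diffusion of projections, $A+1$ windows).} Node $i$ sets $\vz_i=\mC^T\vy_i$. For $A\tau$ rounds it diffuses $\qq(\vz_i)$ and updates
\begin{equation}\label{eq:diff}
\vz_i\leftarrow\vz_i+\sum_j\gamma_{ij,t}\big(\qq(\vz_j)-\qq(\vz_i)\big).
\end{equation}
Node $1$ then floods $\vg=\qq(\vz_1)$. The stage ends with
\begin{equation}\label{eq:end}
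\hat\vw'=\hat\vw+\mC\vg,\qquad\vx_i'=(\eye-\mC\mC^T)\vy_i+\mC(\vz_i-\vg).
\end{equation}

\noindent\emph{Transmission rule.} Nodes store every content they see during a stage. A packet or shard is moved by offering its label to the next node. That node requests the content of the packet, from one offering neighbor, only if it has no copy. In Step 3, each node offers the labels of the volunteered vectors it holds in every round, and missing vectors are requested in the same way. To flood $\vg$, each node that holds it sends it in every round of the last window.\\

\noindent{\bf Remark 3.1:} By the transmission rule, a walk costs $M$ numbers only when it reaches a new node. A packet that reaches many new nodes soon meets a collector and is merged. A packet that reaches few new nodes can afford to walk for a whole window, after which no end point has probability above $2/N$. The strategy does not need to know which case occurs. The case may differ between parts of the network and between windows.

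\section{Global Model}
For one stage, define
\[
L=\sum_i\|\vx_i\|,\qquad\bar L=\max\{L,S\},\qquad L'=\sum_i\|\vx_i'\|.
\]
Let $E_0$ denote expectation given the residuals at the start of the stage.

Steps 1 and 2 only cut and add vectors, so $\sum_i\vy_i=\sum_i\vx_i$. The update \eqref{eq:diff} preserves $\sum_i\vz_i$, because $\mGam_t$ is symmetric. By \eqref{eq:end}, $N\hat\vw+\sum_i\vx_i$ is therefore the same before and after a stage. It equals $N\bar\vx$, where $\bar\vx$ is the average of the original inputs. Hence, between stages,
\begin{equation}\label{eq:err}
\|\hat\vw-\bar\vx\|\le L/N.
\end{equation}

Give a packet of level $\ell$ the \emph{weight} $2^\ell\omega$, and give a shard the weight $\omega$. The norm of a content is at most its weight. Let $W_\ell$ be the total weight of the level-$\ell$ packets, and let $V_\ell$ be the weight of the survivors among them. The triangle inequality gives $W_0\le L$ and $W_{\ell+1}\le W_\ell-V_\ell$. Thus
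\begin{equation}\label{eq:weights}
W_\ell\le L,\qquad\sum_\ell V_\ell\le L.
\end{equation}
In particular, there are at most $L/(2^\ell\omega)$ packets of level $\ell$, at most $2L/\omega$ packets in all, and at most $L/\omega$ shards.

By \eqref{eq:q}, a level-$\ell$ pile $\vb$ that yields $n$ packets leaves a remainder of norm at most
\begin{equation}\label{eq:rem}
(\|\vb\|-n2^\ell\omega)+n\omega/A\le2^\ell\omega+n\omega/A.
\end{equation}
So cutting a pile raises the sum of all norms by at most $\omega/A$ per packet. Merging and division into shards do not raise it. Consequently,
\begin{equation}\label{eq:Y}
\sum_i\|\vy_i\|\le(1+2/A)L\le2\bar L.
\end{equation}

\section{Mean-Square Convergence}
The residuals may point in $N$ unrelated directions. The first lemma shows that the accounts, which have the same sum, are close to a low-dimensional subspace.\\

\noindent{\bf Lemma 1:} {\em There is a random subspace $\cE\subseteq\mathbb{R}^M$, determined by Steps 1 and 2, such that}
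\[
E_0[\dim\cE]\le3A\Lambda^2,\qquad E_0\sum_i\dist(\vy_i,\cE)\le3A^{-1/2}\bar L.
\]

{\em Proof:} See Appendix A.\hfill$\square$\\

No node knows $\cE$. The second lemma shows that the span of the volunteered vectors can take its place.\\

\noindent{\bf Lemma 2:} {\em The matrix $\mC$ of Step 3 satisfies}
\[
E_0\sum_i\|(\eye-\mC\mC^T)\vy_i\|\le3A^{-1/4}\bar L.
\]

{\em Proof:} See Appendix B.\hfill$\square$\\

It remains to bound the last term in \eqref{eq:end}. Let $\bar\vz$ be the average of the $\vz_i$. Let $\vz_i^*$ follow \eqref{eq:diff} from the same start, but without truncation. By \eqref{eq:Y}, initially $\sum_i\|\vz_i^*-\bar\vz\|\le4\bar L$.

One window applies the transpose of the product in \eqref{eq:mix}. This matrix is the average of $\mathbf{1}\mathbf{1}^T/N$ and a doubly stochastic matrix, so it at least halves $\sum_i\|\vz_i^*-\bar\vz\|$. We use this for $A-1$ windows. For the last window we use the upper bound in \eqref{eq:mix}, and obtain
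\[
\max_i\|\vz_i^*-\bar\vz\|\le2^{4-A}\bar L/N.
\]
Truncation perturbs each update by at most $2\omega/(A\tau)$ at each node, and a stochastic matrix does not increase the largest norm. Hence $\|\vz_i-\vz_i^*\|\le2\omega$ throughout the $A\tau$ rounds. Since $\|\vg-\vz_1\|\le\omega$,
\begin{equation}\label{eq:z}
\sum_i\|\vz_i-\vg\|\le2^{5-A}\bar L+5N\omega\le6\bar L/A.
\end{equation}

By \eqref{eq:end}, \eqref{eq:Y} and \eqref{eq:z}, we always have $L'\le(1+8/A)\bar L\le2\bar L$. By Lemma 2 and \eqref{eq:z},
\[
E_0[L']\le4A^{-1/4}\bar L=\bar L/16.
\]
Therefore $E_0[L'^2]\le\bar L^2/8\le(L^2+S^2)/8$, which gives
\begin{equation}\label{eq:contract}
E[L^2]\le S^2\quad\Longrightarrow\quad E[L'^2]\le(S/2)^2.
\end{equation}

In the first stage, $E[L^2]\le N\sum_iE\|\vx_i\|^2\le S^2$. By induction, the hypothesis of \eqref{eq:contract} holds in every stage. After $J$ stages, \eqref{eq:err} gives $E\|\hat\vw-\bar\vx\|^2\le4^{-J}R^2\le\epsilon^2R^2$. A stage lasts $(h+A+3)\tau=O(\tau\log N)$ rounds. This proves the accuracy and the duration in Theorem 1.

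\section{Communication Load}
We count the traffic of one stage. A \emph{word} is a label, an address or one transmitted entry.

\emph{Step 1.} Fix a packet of level $\ell$, and condition on the path that it would follow for the whole window. The collectors of level $\ell+1$ are independent of the packet and of this path. Each distinct node on the path is such a collector with probability $2^{-\ell-1}$, independently of the others. So the packet visits at most $2^{\ell+1}$ distinct nodes in expectation before it stops. By \eqref{eq:weights}, level $\ell$ causes at most $2L/\omega$ expected deliveries. All levels together cause at most $2\Lambda L/\omega=2A\Lambda^2NL/S$.

\emph{Step 2.} Every node visited by a shard holds a settled shard of the same packet. A survivor of level $\ell$ is therefore delivered at most $2^\ell$ times. This gives at most $L/\omega$ deliveries. In Steps 1 and 2, each packet or shard moves for at most $\tau$ rounds. Their offers and requests use $O(\tau L/\omega)=O(\tau\Lambda NL/S)$ words.

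\emph{Steps 3 and 4.} Let $K$ be the number of volunteers. By \eqref{eq:vol} and \eqref{eq:Y}, $E_0[K]\le2A^2\Lambda^2\bar L/S$. There are at most $NK$ deliveries of vectors of length $M$. Apart from these, each node sends $O(K)$ words in each of $O(\tau)$ rounds.

In total, the stage uses $O\big(N\Lambda^2(M+\tau)\bar L/S\big)$ words in conditional expectation. Each transmitted entry is an integer multiple of $\Delta$, with magnitude at most $3\bar L$. A label consists of a level, a node, a serial number at most $L/\omega$, and a shard number at most $N$. With a self-delimiting code for integers, every word has
\[
O\big(\log(MN\tau\bar L/S)\big)=O\big((\bar L/S)\log(MN\tau)\big)
\]
bits. Since $E[\bar L^2]\le2S^2$, the expected load of the stage is $O((M+\tau)\Lambda^2\log(MN\tau))$. Summing over the $J$ stages gives \eqref{eq:load} and completes the proof of Theorem 1.\hfill$\square$\\

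The term $M\log(1/\epsilon)$ cannot be avoided, even if silence is used to convey information.\\

\noindent{\bf Proposition 1:} {\em Let $N$ be even, let all degrees be at most $d$, and let $\epsilon\le1/8$. Suppose that a strategy gives every node the accuracy of Theorem 1 within $T$ rounds, for all inputs allowed there. Then for some such input its expected load is}
\[
\Omega\left(\frac{M\log(1/\epsilon)}{d\log(NT)}\right).
\]

{\em Proof:} Give half of the nodes the same vector $\vx\sim\mathcal{N}(\mathbf{0},R^2\eye/M)$, and give the others zero. Consider a node with input zero. Twice its output estimates $\vx$ with mean-square error at most $4\epsilon^2R^2$. By the Gaussian rate-distortion bound, what this node hears has entropy at least $M\log_2(1/(2\epsilon))\ge2$ bits.

Suppose that it hears $b$ bits in expectation. Listing each message with its time and sender describes everything it hears in $1+O(b\log(NT))$ expected bits. Hence $b=\Omega(M\log(1/\epsilon)/\log(NT))$. There are $N/2$ such nodes, and each transmitted bit is heard by at most $d$ of them.\hfill$\square$\\

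\noindent{\bf Remark 6.1:} Theorem 1 does not bound the peak rate, since a link sometimes carries whole vectors. Under A1--A3 this is unavoidable. If two nodes are linked once in every $\tau$ rounds, with weights $1/2$, then A2 holds. With at most one bit per round, they need $\Omega(M\tau)$ rounds for large $M$.

The average over nodes is needed as well. Suppose that a hub averages with one leaf per round, in cyclic order. Then A2 holds with a $\tau$ that depends only on $N$. By the proof of Proposition 1, the hub alone sends $\Omega(NM/\log(NT))$ bits.

\section{Estimation and Tracking Performance}
In the model of \cite{sk14}, node $i$ observes
\[
d_{i,t}=\mathbf{u}_{i,t}^T\vw_o(t)+v_{i,t},\qquad\vw_o(t+1)=\vw_o(t)+\boldsymbol{\xi}_t.
\]
The increment $\boldsymbol{\xi}_t$ has mean zero and covariance $\mathbf{Q}$, and is independent of everything up to time $t$. Let $\vphi_{i,t}$ be the output of any causal local filter, such as LMS, with $\vphi_{i,0}=\mathbf{0}$. Fusion weights may be absorbed into $\vphi_{i,t}$. A fusion center with unlimited communication would form $\bar\vphi_t=\frac1N\sum_i\vphi_{i,t}$. Write $\mathrm{MSD}_t=E\|\vw_o(t)-\bar\vphi_t\|^2$ for its mean-square deviation.\\

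\noindent{\bf Corollary 1:} {\em Assume A1--A3 and let $0<\epsilon\le1/2$. There is a block length $D\ge M$ of the order \eqref{eq:load} with the following property. Suppose that $\frac1N\sum_iE\|\vphi_{i,kD}-\vphi_{i,(k-1)D}\|^2\le R^2$ for all $k\ge1$ and a known $R$. Then the nodes can keep a common estimate $\hat\vw_t$ such that, for $t\ge2D$ and $s=(\lfloor t/D\rfloor-1)D$,
\begin{equation}\label{eq:track}
E\|\vw_o(t)-\hat\vw_t\|^2\le\big(\sqrt{\mathrm{MSD}_s}+\epsilon R\big)^2+2D\,\Tr(\mathbf{Q}).
\end{equation}
The expected rate, averaged over nodes and over each block, is at most one bit per node per round.}\\

{\em Proof:} Let $J=\lceil\log_2(2/\epsilon)\rceil$. Choose $D\ge M$ at least as large as both the duration and the expected-load bound of $J$ stages. At time $kD$, node $i$ adds $\vphi_{i,kD}-\vphi_{i,(k-1)D}$ to its residual. The nodes run $J$ stages, starting from $S=2NR$, and adopt the result at time $(k+1)D$.

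By Minkowski's inequality and \eqref{eq:contract}, induction shows that every block starts with $E[L^2]\le(2NR)^2$ and ends with $E[L^2]\le(\epsilon NR)^2$. The invariant of Section IV gives $E\|\hat\vw_t-\bar\vphi_s\|^2\le\epsilon^2R^2$. Finally, $\vw_o(t)-\vw_o(s)$ is independent of $\vw_o(s)-\hat\vw_t$. It has mean zero and mean square at most $2D\,\Tr(\mathbf{Q})$.\hfill$\square$\\

\noindent{\bf Remark 7.1:} Let $\mathbf{Q}=\mathbf{0}$, with independent white Gaussian regressors and noises of known variances. Put $\zeta_i=\sigma_{u,i}^2/\sigma_{v,i}^2$ and $\zeta=\sum_i\zeta_i$. Suppose that $\|\vw_o\|^2\le\beta M/\zeta$ for a known $\beta$. For $t\ge M+2$, let $\vphi_{i,t}$ be $N\zeta_i/\zeta$ times the local least-squares estimate, and let it be zero before that. The mean of the inverse Wishart distribution gives $\mathrm{MSD}_t=M/(\zeta(t-M-1))$, and $R^2=4N(1+\beta)M/\zeta$ is admissible.

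For a horizon $T$, take $\epsilon^{-1}=2T\sqrt{N(1+\beta)}$. Then \eqref{eq:track} gives, for $8D\le t\le T$,
\[
E\|\vw_o-\hat\vw_t\|^2\le\frac{M}{\zeta t}\Big(1+O\big(D/t+t^{-1/2}\big)\Big).
\]
The leading factor is the Cram\'er--Rao bound for the data of the whole network. An average of one bit per round thus gives centralized performance after a transient of $\tilde O(M+\tau)$ rounds.\\

Theorem 1 also applies to a general global cost, where no node needs to be able to identify the parameter alone.\\

\noindent{\bf Corollary 2:} {\em Assume A1--A3. Let each $f_i:\mathbb{R}^M\to\mathbb{R}$ have an $H$-Lipschitz gradient. Let $f=\frac1N\sum_if_i$ be $(H/\kappa)$-strongly convex, with $\kappa\ge2$ and minimizer $\vw_o$. Suppose that $\|\vw_o\|\le r$ and $\|\nabla f_i(\vw_o)\|\le Hr$ for all $i$, where $H,\kappa,r$ are known. For $0<\epsilon\le1/2$, the nodes can compute a common $\vw$ with $E\|\vw-\vw_o\|^2\le\epsilon^2r^2$. They use $\tilde O(\sqrt\kappa)$ gradient evaluations each, $\tilde O(\tau\sqrt\kappa)$ rounds, and an expected load of $\tilde O((M+\tau)\sqrt\kappa)$ bits.}\\

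{\em Proof:} Starting from $\vw_0=\mathbf{v}_0=\mathbf{0}$, all nodes run
\[
\vw_k=\mathbf{v}_{k-1}-\frac{\nabla f(\mathbf{v}_{k-1})+\boldsymbol{\delta}_k}{H},\qquad
\mathbf{v}_k=\vw_k+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\vw_k-\vw_{k-1}).
\]
The local gradients are averaged by Theorem 1, and $\boldsymbol{\delta}_k$ is the common error. Put $\rho=(1-\kappa^{-1/2})^{1/2}$. For any sequence of errors, \cite[Prop.~4]{slb} gives
\[
\sqrt{f(\vw_k)-f(\vw_o)}\le\rho^k\sqrt{2(f(\vw_0)-f(\vw_o))}+\sqrt{2\kappa/H}\sum_{j=1}^k\rho^{k-j}\|\boldsymbol{\delta}_j\|.
\]
By smoothness and strong convexity,
\[
\|\vw_k-\vw_o\|\le\sqrt{2\kappa}\,\rho^kr+\frac{2\kappa}H\sum_{j=1}^k\rho^{k-j}\|\boldsymbol{\delta}_j\|.
\]
Use Theorem 1 with $R=7\sqrt\kappa Hr$ and accuracy $\epsilon/(56\kappa^2)$. Suppose that this $R$ was admissible in the first $k$ steps. Since $1/(1-\rho)\le2\sqrt\kappa$, the root-mean-square error of $\vw_j$ is at most $\sqrt{2\kappa}\rho^jr+\epsilon r/2\le2\sqrt\kappa\,r$ for $j\le k$. That of $\mathbf{v}_k$ is then at most $6\sqrt\kappa\,r$, so $R$ is admissible in step $k+1$. Taking $k=O(\sqrt\kappa\log(\kappa/\epsilon))$ finishes the proof.\hfill$\square$\\

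For comparison, the methods of \cite{kovalev} use $O(\chi\sqrt\kappa\log(1/\epsilon))$ rounds, which is optimal in their model, and send full vectors in every round. When every $\mGam_t$ has gap $1/\chi$ as in Section II, Corollary 2 matches this number of rounds up to logarithms. It replaces the factor $M\chi$ in the load by $M+\chi$.

\section{Conclusion}
Under A1--A3, a changing network can average long vectors almost as fast as the guarantee for full diffusion, with an average load of $\tilde O(M+\tau)$ bits per node. Each halving of the error bound costs $O(\log^2N)$ expected vector deliveries per node and $O(\log^2N)$ expected scalar diffusions. Projections therefore reduce the total load when the network first rearranges its data and then learns where to project. We have not shown that the additive term $\tau$ in the load is necessary. We have also not treated topologies that react to the messages, or links that allow no requests.

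\appendices
\section{Proof for Lemma 1}
If $L=0$, all accounts are zero, so assume $L>0$. An account is a sum of remainders, possibly a pile of level $h$, unsettled shards and settled shards. We treat these in turn.

\emph{Remainders.} The expected number of level-$\ell$ collectors is $N2^{-\ell}$. By \eqref{eq:rem}, the expected total norm of the remainders is at most
\begin{equation}\label{a:rem}
hN\omega+\frac{2L}\omega\cdot\frac\omega A\le\frac{3\bar L}A.
\end{equation}

\emph{Piles of level $h$.} Let $\cE_1$ be their span. By \eqref{eq:par}, $E_0[\dim\cE_1]\le N2^{-h}<2A$.

\emph{Unsettled shards.} Condition on Step 1 and fix a survivor of level $\ell\le h-1$. Draw the full paths of its shards in advance, and fix one shard. Let $\mathcal{O}$ be the set of nodes where the other shards settle when this one is deleted. Then $|\mathcal{O}|\le2^\ell$, and $\mathcal{O}$ is independent of the path of the fixed shard.

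If the fixed shard never settles, deleting it does not change the behavior of the others. Its final node then holds another settled shard, so it belongs to $\mathcal{O}$. By \eqref{eq:mix}, this has probability at most $2^{\ell+1}/N\le2^h/N\le1/A$. By \eqref{eq:weights}, the expected total norm of the unsettled shards is at most
\begin{equation}\label{a:uns}
L/A.
\end{equation}

\emph{Settled shards.} Let $\cF_\ell$ be generated by the initial residuals, the collector sets of all levels, and the walks of packets of levels below $\ell$. It determines the set $\cP_\ell$ of level-$\ell$ packets, their starting nodes and their contents. Write the content of $p\in\cP_\ell$ as $2^\ell\omega\,\ve_p$, where $\|\ve_p\|\le1$.

Let $I_{pi}=1$ if $p$ survives and one of its shards settles at $i$, and let $I_{pi}=0$ otherwise. Given $\cF_\ell$, the vectors $(I_{pi})_i$ are independent over $p\in\cP_\ell$, because different packets do not interact. Define
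\[
\pi_{pi}=E[I_{pi}\mid\cF_\ell],\qquad m_{\ell i}=\omega\sum_{p\in\cP_\ell}\pi_{pi},
\]
\[
\vs_{\ell i}=\omega\sum_{p\in\cP_\ell}I_{pi}\ve_p,\qquad\bar\vs_{\ell i}=\omega\sum_{p\in\cP_\ell}\pi_{pi}\ve_p.
\]
The settled shards contribute $\sum_\ell\vs_{\ell i}$ to $\vy_i$. Their total weight is at most $L$, so
\begin{equation}\label{a:m}
E_0\sum_{\ell,i}m_{\ell i}\le L.
\end{equation}

We first bound the fluctuations. Conditional independence gives $E[\|\vs_{\ell i}-\bar\vs_{\ell i}\|^2\mid\cF_\ell]\le\omega\,m_{\ell i}$. There are at most $\Lambda N$ pairs $(\ell,i)$. By the Cauchy--Schwarz inequality and \eqref{a:m},
\begin{equation}\label{a:noise}
E_0\sum_{\ell,i}\|\vs_{\ell i}-\bar\vs_{\ell i}\|\le\sqrt{\Lambda N\omega L}\le A^{-1/2}\bar L.
\end{equation}

We next show that the means $\bar\vs_{\ell i}$ lie near a common subspace. Let $\psi_\ell(j,i)$ be the probability that, among $2^\ell$ shards released at node $j$ in Step 2, one settles at $i$. By A1 this number is deterministic, and $\sum_i\psi_\ell(j,i)\le2^\ell$. Put
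\[
\nu_{\ell i}=\frac1{2^\ell N}\sum_j\psi_\ell(j,i),\qquad\text{so that}\qquad\sum_i\nu_{\ell i}\le1.
\]
Given $\cF_\ell$, the probability that $p$ survives and ends at $j$ is at most the probability that its unstopped walk ends at $j$. By \eqref{eq:mix}, this is at most $2/N$. Hence
\begin{equation}\label{a:dom}
\pi_{pi}\le2^{\ell+1}\nu_{\ell i}\qquad\text{for every }p\in\cP_\ell.
\end{equation}
The right side does not depend on $p$.

Consider the positive semidefinite matrix
\[
\boldsymbol{\Sigma}=\sum_{\ell<h}\sum_{p\in\cP_\ell}2^\ell\omega\,\ve_p\ve_p^T.
\]
By \eqref{eq:weights}, $\Tr(\boldsymbol{\Sigma})\le\Lambda L$. Let $\lambda=L/(A\Lambda)$, and let $\cE_2$ be spanned by the eigenvectors with eigenvalues above $\lambda$. Then $\dim\cE_2\le A\Lambda^2$. For every unit vector $\vf\perp\cE_2$, the Cauchy--Schwarz inequality and \eqref{a:dom} give
\[
(\vf^T\bar\vs_{\ell i})^2\le\Big(\sum_{p\in\cP_\ell}2^\ell\omega(\vf^T\ve_p)^2\Big)\Big(\sum_{p\in\cP_\ell}2^{-\ell}\omega\,\pi_{pi}^2\Big)\le2\lambda\,\nu_{\ell i}\,m_{\ell i}.
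\]
This holds for every outcome, so the dependence of $\cE_2$ on later levels causes no difficulty. Taking the supremum over $\vf$ and summing,
\[
\sum_{\ell,i}\dist(\bar\vs_{\ell i},\cE_2)\le\sqrt{2\lambda}\sum_{\ell,i}\sqrt{\nu_{\ell i}m_{\ell i}}\le\Big(2\lambda\Lambda\sum_{\ell,i}m_{\ell i}\Big)^{1/2}.
\]
By Jensen's inequality and \eqref{a:m},
\begin{equation}\label{a:mean}
E_0\sum_{\ell,i}\dist(\bar\vs_{\ell i},\cE_2)\le\sqrt{2/A}\,L.
\end{equation}

Take $\cE=\cE_1+\cE_2$. Its expected dimension is at most $2A+A\Lambda^2\le3A\Lambda^2$. Distance to a subspace is subadditive. Adding \eqref{a:rem}, \eqref{a:uns}, \eqref{a:noise} and \eqref{a:mean}, we obtain
\[
E_0\sum_i\dist(\vy_i,\cE)\le\Big(\frac4A+\frac{1+\sqrt2}{\sqrt A}\Big)\bar L\le3A^{-1/2}\bar L.
\]

\section{Proof for Lemma 2}
We adapt the argument of \cite{fkv,drvw} to independent sampling. Condition on Steps 1 and 2, and discard the indices with $\vb_i=\mathbf{0}$. Let $\mB$ have the columns $\vb_i/\sqrt{\|\vb_i\|}$. Put $n=\min\{\dim\cE,\mathrm{rank}\,\mB\}$, and let $\vf_1,\ldots,\vf_n$ be orthonormal leading right singular vectors of $\mB$. The truncated singular value decomposition is a best approximation of its rank, so
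\begin{equation}\label{b:svd}
\Big\|\mB-\sum_k\mB\vf_k\vf_k^T\Big\|_F^2\le\sum_i\frac{\dist(\vb_i,\cE)^2}{\|\vb_i\|}\le\sum_i\dist(\vb_i,\cE).
\end{equation}

Let $X_i$ indicate that node $i$ volunteers, and define
\[
\mathbf{r}_k=\sum_i\frac{X_i}{p_i}\,f_k(i)\,\frac{\vb_i}{\sqrt{\|\vb_i\|}}.
\]
This vector lies in the range of $\mC$ and has mean $\mB\vf_k$. By \eqref{eq:vol}, its total variance is
\begin{equation}\label{b:var}
\sum_if_k(i)^2\|\vb_i\|\Big(\frac1{p_i}-1\Big)\le\frac{S}{A^2\Lambda^2}.
\end{equation}
The columns of $\sum_k\mathbf{r}_k\vf_k^T$ lie in the range of $\mC$, and the $\vf_k$ are orthonormal. Therefore
\[
\|(\eye-\mC\mC^T)\mB\|_F^2\le\Big\|\mB-\sum_k\mathbf{r}_k\vf_k^T\Big\|_F^2
=\Big\|\mB-\sum_k\mB\vf_k\vf_k^T\Big\|_F^2+\sum_k\|\mathbf{r}_k-\mB\vf_k\|^2.
\]

By \eqref{eq:q}, $\sum_i\|\vb_i-\vy_i\|\le S/A^2$. We take expectations, first over the volunteers and then over Steps 1 and 2. By \eqref{b:svd}, \eqref{b:var} and Lemma 1,
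\[
E_0\|(\eye-\mC\mC^T)\mB\|_F^2\le3A^{-1/2}\bar L+\frac S{A^2}+\frac{3S}A\le4A^{-1/2}\bar L.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Y},
\[
\sum_i\|(\eye-\mC\mC^T)\vb_i\|\le\sqrt{2\bar L}\;\|(\eye-\mC\mC^T)\mB\|_F.
\]
Jensen's inequality now gives
\[
E_0\sum_i\|(\eye-\mC\mC^T)\vy_i\|\le\sqrt8\,A^{-1/4}\bar L+\frac S{A^2}\le3A^{-1/4}\bar L.
\]

\end{document}
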